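\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem*{restated}{Theorem 1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}

\title{A Short Proof of the Variance Theorem for\\
Beta Normalization Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beta Normalization Policy Optimization (BNPO) divides a centered binary reward
by a Beta density. Under a decorrelation approximation, Xiao, Zhang and Cao
determine when the resulting gradient estimator has finite variance and which
Beta parameters minimize it. Their proof uses digamma equations, a trigamma
Hessian, and the strict convexity of the reciprocal trigamma function. We
replace all of these by the identity $h^3-3hf^2+2f^3=(h-f)^2(h+2f)$. The proof
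takes no derivatives and quotes no inequality. It gives global optimality and
uniqueness in one step, among all positive continuous densities. We use the
approximation exactly as the original proof does, and show by example that
neither of its two parts can be dropped.
\end{abstract}

\section{Introduction}
Policy gradient methods for language models, such as REINFORCE
\citep{williams1992} with a baseline and GRPO \citep{shao2024}, differ in how
they scale the centered reward. BNPO \citep{xiao2026} divides it by a
$\mathrm{Beta}(\alpha,\beta)$ density, evaluated at the success probability of
the question. The method rests on one theorem: if success probabilities follow
a $\mathrm{Beta}(a,b)$ law, then, under a decorrelation approximation, the
gradient variance is smallest exactly at $\alpha=1+\frac a3$,
$\beta=1+\frac b3$.

The proof of \citet{xiao2026}, which is the only one we know, treats this as a
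calculus problem in $(\alpha,\beta)$. It writes the variance in terms of Beta
functions, checks a critical point using the digamma function, and computes the
Hessian there using the trigamma function $\psi_1$. The sign of the determinant
comes from the strict convexity of $1/\psi_1$, which is stated without proof.
Since the Hessian is examined at a single point, a further argument is needed
to pass from a local minimum to a global one.

These steps become unnecessary if the variance integral is left unevaluated. Up
to a constant it equals $\int h^3/f^2$, where $f$ is the normalizing density
and $h$ is the claimed optimum. The integrand exceeds $3h-2f$ by a positive
multiple of $(h-f)^2$, and $3h-2f$ integrates to $1$ for every density $f$.
This is an instance of the cube-root rule of quantization theory
\citep{panter1951}.

Our contributions are the following:
\begin{itemize}
\item We prove both conclusions of the BNPO theorem, the exact finiteness
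region and the unique global minimum, by a short self-contained argument.
\item The same argument shows that BNPO remains optimal when normalizers
outside the Beta family are allowed.
\item We state the approximation behind the theorem precisely, and show that
the theorem fails if either part of it is removed.
\end{itemize}

\section{Background}

\subsection{Beta Distribution}
\label{section:beta}
All integrals are over $(0,1)$. The function $p^x(1-p)^y$ is comparable to
$p^x$ near $0$ and to $(1-p)^y$ near $1$, so it is integrable exactly when
$x>-1$ and $y>-1$. For $\alpha,\beta>0$, the $\mathrm{Beta}(\alpha,\beta)$
density $f_{\alpha,\beta}$ is defined by
\[
f_{\alpha,\beta}(p)\propto p^{\alpha-1}(1-p)^{\beta-1},
\qquad \int f_{\alpha,\beta}=1.
\]
Its behavior at the two endpoints determines $\alpha$ and $\beta$. We never
need the value of the normalizing constant.

\subsection{Policy Optimization}
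\label{section:policy}
A question $q\sim\rho$ receives an output $o\sim\pi_\theta(\cdot|q)$ and a
reward $R=R(q,o)\in\{0,1\}$. Write $p=p(q)=\E[R\,|\,q]$ for the success
probability and $X=\nabla_\theta\log\pi_\theta(o|q)$ for the score. As is
implicit in \citet{xiao2026}, the constant $\kappa=\E\|X\|^2$ is positive and
finite.

By a \emph{normalizer} we mean a positive continuous probability density $f$ on
$(0,1)$. It defines an advantage and a gradient estimator,
\[
A_f=\frac{R-p}{f(p)},\qquad g_f=XA_f.
\]
The BNPO estimator $g_{\alpha,\beta}$ is the case $f=f_{\alpha,\beta}$. The
exact variance of $g_f$ is
\begin{equation}
\label{equation:exact}
\E\bigl[\|X\|^2A_f^2\bigr]-\bigl\|\E[XA_f]\bigr\|^2,
\end{equation}
taken to be infinite when the first term is. The \emph{decorrelation
approximation} of \citet[Appendix A.2, Step 1]{xiao2026} separates the score
from the advantage in both terms:
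\begin{itemize}
\item[(A1)] the first term is replaced by $\E\|X\|^2\,\E[A_f^2]$;
\item[(A2)] the second term is replaced by $0$, the advantage being centered.
\end{itemize}
Under this approximation,
\begin{equation}
\label{equation:approx}
\Var(g_f)=\kappa\,\E[A_f^2].
\end{equation}
The original theorem describes the approximation more briefly, as $\|X\|^2$
being uncorrelated with the advantage. Its proof uses (A1) and (A2), and we use
nothing more. The Limitations section explains why the shorter description
cannot be taken literally.

\section{Optimality of Beta Normalization}
This section states the theorem, explains the identity that proves it, and
notes what happens for other laws of $p$.

\paragraph{The optimal parameters}
Apart from its last sentence, which is an addition, the following is Theorem~1
of \citet{xiao2026}.

\begin{theorem}
\label{theorem:main}
Let $R\in\{0,1\}$ and $p(q)\sim\mathrm{Beta}(a,b)$, and let $\alpha,\beta>0$.
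Under the decorrelation approximation, $\Var(g_{\alpha,\beta})$ is finite if
and only if $\alpha<\frac{a+3}{2}$ and $\beta<\frac{b+3}{2}$. Its unique
minimizer in this region is
\[
\alpha=1+\frac a3,\qquad \beta=1+\frac b3.
\]
The corresponding Beta density is also the unique minimizer of $\Var(g_f)$ over
all normalizers $f$.
\end{theorem}

Appendix~\ref{appendix:proof} contains the complete proof.

\paragraph{The origin of the factor $\frac13$}
The variance is proportional to the integral of $1/f^2$ against the weight
$p(1-p)f_{a,b}(p)\propto p^a(1-p)^b$. Taking the cube root of this weight
divides both exponents by three and gives, after normalization,
$h=f_{1+a/3,\,1+b/3}$. Integrating the identity
$h^3-3hf^2+2f^3=(h-f)^2(h+2f)$ against $1/f^2$ then yields
\begin{equation}
\label{equation:ratio}
\frac{\Var(g_f)}{\Var(g_h)}=1+\int\frac{(h-f)^2(h+2f)}{f^2}.
\end{equation}
Optimality, uniqueness and the exact cost of any other choice can all be read
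from this formula.

\paragraph{Other distributions}
The Beta law of $p$ serves only to identify $h$ and the finiteness region. If
$p$ has any positive continuous density $f_D$, the same proof gives
Eq.~(\ref{equation:ratio}) with $h\propto\bigl(p(1-p)f_D(p)\bigr)^{1/3}$. This
function can be normalized because $x^{1/3}\le 1+x$ for $x\ge0$.

\section{Related Work}
The closest mathematical precedent is high-resolution quantization. The
distortion of a quantizer with point density $f$, for a source with density
$w$, is asymptotically proportional to $\int w/f^2$ \citep{bennett1948}. The
optimal choice $f\propto w^{1/3}$ goes back to \citet{panter1951}; see
\citet{gray1998} for the history. It is commonly derived from H\"older's
inequality, as in \citet[Section II-C]{misra2011}. Our identity is the
arithmetic--geometric mean inequality for $h^3/f^2$, $f$ and $f$ with its
remainder written out, which is the pointwise fact behind that use of H\"older's
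inequality. Neither the rule nor the inequality is new. Our contribution is to
recognize the BNPO theorem as a case of the rule and to prove it directly on
that basis.

In reinforcement learning, \citet{heckel2026} also optimize over weight
functions of the success probability subject to an integral constraint. They
minimize the time needed to reach a target accuracy, using the Cauchy--Schwarz
inequality. \citet{sun2026} obtain weights that depend on the distribution of
success probabilities by differentiating a utility functional. Both objectives
differ from the variance considered here.

\section{Conclusion}
The BNPO variance is a constant multiple of $\int h^3/f^2$ for two probability
densities $h$ and $f$. Its finiteness is decided by two exponents, and its
minimum by factoring a cubic polynomial. This proves the theorem of
\citet{xiao2026}, including global uniqueness, without any analysis of special
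functions.

\section*{Limitations}
Like the original result, Theorem~\ref{theorem:main} concerns the variance under
(A1) and (A2), with the true success probability $p(q)$ in the advantage. The
finiteness criterion needs only (A1), because a variance is finite exactly when
the second moment is.

The location of the minimum needs both parts. Theorem~\ref{theorem:examples} in
Appendix~\ref{appendix:examples} gives two policies, each satisfying one part
exactly, for which the exact variance is not minimized at
$(1+\frac a3,1+\frac b3)$. In both, $\|X\|^2$ is uncorrelated with the
advantage. That condition alone therefore does not imply the conclusion for the
exact variance. These examples play no role in the proof of
Theorem~\ref{theorem:main}.

\appendix

\section{Appendix}

\subsection{Proof}
\label{appendix:proof}

\begin{restated}
Let $R\in\{0,1\}$ and $p(q)\sim\mathrm{Beta}(a,b)$, and let $\alpha,\beta>0$.
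Under the decorrelation approximation, $\Var(g_{\alpha,\beta})$ is finite if
and only if $\alpha<\frac{a+3}{2}$ and $\beta<\frac{b+3}{2}$. Its unique
minimizer in this region is $\alpha=1+\frac a3$, $\beta=1+\frac b3$. The
corresponding Beta density is also the unique minimizer of $\Var(g_f)$ over all
normalizers $f$.
\end{restated}

\begin{proof}
\textbf{1. The Variance Integral.}
Put $h=f_{1+a/3,\,1+b/3}$. Both $p(1-p)f_{a,b}(p)$ and $h(p)^3$ are positive
constant multiples of $p^a(1-p)^b$, so $p(1-p)f_{a,b}(p)=c\,h(p)^3$ for some
$c=c(a,b)>0$. Since $R$ is binary, $\E[(R-p)^2\,|\,q]=p(1-p)$. Hence
Eq.~(\ref{equation:approx}) gives, for every normalizer $f$,
\[
\Var(g_f)=\kappa\int\frac{p(1-p)f_{a,b}(p)}{f(p)^2}\,dp
=\kappa c\int\frac{h^3}{f^2}.
\]

\medskip\noindent\textbf{2. Finiteness.}
For $f=f_{\alpha,\beta}$, the integrand is a positive constant multiple of
$p^{a+2-2\alpha}(1-p)^{b+2-2\beta}$. It is integrable exactly when both
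exponents exceed $-1$, that is, when $\alpha<\frac{a+3}{2}$ and
$\beta<\frac{b+3}{2}$. The parameters of $h$ lie in this region.

\medskip\noindent\textbf{3. The Minimum.}
Dividing $h^3-3hf^2+2f^3=(h-f)^2(h+2f)$ by $f^2$ gives
\[
\frac{h^3}{f^2}=3h-2f+\frac{(h-f)^2(h+2f)}{f^2}.
\]
Since $h$ and $f$ are densities, $3h-2f$ integrates to $1$. The last term is
continuous, nonnegative, and zero only where $f=h$. Thus $\int h^3/f^2\ge1$,
with equality if and only if $f=h$. For $f=f_{\alpha,\beta}$, this means
$\alpha=1+\frac a3$ and $\beta=1+\frac b3$.
\end{proof}

\subsection{The Role of the Approximation}
\label{appendix:examples}

\begin{theorem}
\label{theorem:examples}
Fix $a,b>0$, and let $f=f_{\alpha,\beta}$ range over the finiteness region of
Theorem~\ref{theorem:main}. For each of {\rm(A1)} and {\rm(A2)}, there are a
question distribution, a policy and a binary reward with
$p(q)\sim\mathrm{Beta}(a,b)$ such that:
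\begin{itemize}
\item throughout the region, that replacement is exact and $\|X\|^2$ is
uncorrelated with $A_f$;
\item the exact variance in Eq.~{\rm(\ref{equation:exact})} is not minimized at
$(1+\frac a3,1+\frac b3)$.
\end{itemize}
\end{theorem}

\begin{proof}
Keep $h$ and $c$ as above. Let the question be a number
$q\sim\mathrm{Beta}(a,b)$, and take functions with $0\le u(q)\le1$ and
$0\le v(q)\le q(1-q)$. An output is a pair $(s,r)\in\{-1,1\}\times\{0,1\}$,
with reward $r$. For $|\theta|<1$, the policy draws $s$ with probability
$\frac12(1+\theta s\,u(q))$, and then sets $r=1$ with probability $q+s\,v(q)$.
At $\theta=0$,
\[
p(q)=q,\qquad X=s\,u(q),\qquad \E[X(R-p)\,|\,q]=u(q)v(q).
\]
In the region considered, $A_f$ is square integrable. It is uncorrelated with
$\|X\|^2=u(q)^2$ because $\E[A_f\,|\,q]=0$. The exact variance is
\begin{equation}
\label{equation:example}
c\int\frac{u^2h^3}{f^2}-\Bigl(\int\frac{u\,v\,f_{a,b}}{f}\Bigr)^2.
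\end{equation}

\medskip\noindent\textbf{1. Keeping Only (A2).}
Take $u(q)=\sqrt q$ and $v=0$. The second term vanishes, and the first is a
constant multiple of $\int p^{a+1}(1-p)^b/f^2$. By the proof of
Theorem~\ref{theorem:main} with $a+1$ in place of $a$, the unique minimizer is
$(\frac43+\frac a3,\,1+\frac b3)$, which lies in the region.

\medskip\noindent\textbf{2. Keeping Only (A1).}
Take $u=1$ and $v(q)=q(1-q)$. Then $\|X\|^2=1$, so (A1) is exact. Along the
curve $f=h^t/\int h^t=f_{1+ta/3,\,1+tb/3}$, Eq.~(\ref{equation:example}) equals
$S(t)-m(t)^2$, where
\[
S(t)=c\Bigl(\int h^t\Bigr)^2\int h^{3-2t},\qquad
m(t)=c\int h^t\int h^{3-t}>0.
\]
Near $t=1$ we may differentiate under the integrals, since $h$ is bounded and
the exponents are positive and bounded away from $0$.
Theorem~\ref{theorem:main} gives $S'(1)=0$. If $Z$ has density $h$, then
\[
m'(1)=c\Bigl(\int h\log h\int h^2-\int h^2\log h\Bigr)
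=-c\,\mathrm{Cov}\bigl(h(Z),\log h(Z)\bigr)<0,
\]
because $\log$ is strictly increasing and $h(Z)$ is not constant. The exact
variance therefore has derivative $-2m(1)m'(1)>0$ at $t=1$, and is strictly
smaller for $t$ slightly below $1$.
\end{proof}

\end{document}
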